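# Finding the Jaccard Median by Sorting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chierichetti, Kumar, Pandey, and Vassilvitskii proved that the weighted Jaccard median problem has a PTAS, and that it has no FPTAS unless P = NP. We give short proofs of both statements. (a) Our PTAS tries every tuple of $\lceil 8/\epsilon^2\rceil$ inputs, sorts the elements by their frequency in the tuple, and returns the best prefix. It is deterministic and handles arbitrary non-negative vectors, and its analysis rests on convexity and one variance computation. (b) Hardness follows from Turán's theorem, even when the inputs are distinct two-element sets.

## 1 Introduction

The Jaccard similarity of two sets is $J(X,Y)=|X\cap Y|/|X\cup Y|$, and their Jaccard distance is $D(X,Y)=1-J(X,Y)$. Both extend to non-negative vectors, with coordinatewise minimum and maximum in place of intersection and union. Given $m$ such vectors in $n$ dimensions, the weighted Jaccard median problem asks for a vector of least total distance to them.

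Early work by Späth [11] and Watson [13] gave exact methods with no polynomial time bound. Chierichetti, Kumar, Pandey, and Vassilvitskii [3] settled the approximability of the problem. Their main theorem is that a $(1+\epsilon)$-approximate median can be found in time $(nm)^{1/\epsilon^{O(1)}}$.

Their proof, the only one we know of, combines five procedures. For sets with a large optimum, it samples elements, solves a linear program, and rounds randomly. For sets with a small optimum, it runs a greedy algorithm justified by four structural lemmas. For vectors, it adds a second linear program, a discretization, and a reduction of the ratio between the largest and smallest coordinate values.

**Our results.** We prove the main theorem of [3] with one algorithm and one analysis, which do not depend on the size of the optimum or the range of the coordinates. With $k=\lceil 8/\epsilon^2\rceil$, the algorithm deterministically finds a $(1+\epsilon)$-approximate median of arbitrary non-negative vectors in $O(knm^{k+2})$ arithmetic operations (Theorem 3.1). The proof is contained in Sections 2 and 3 and uses no outside result beyond the Cauchy–Schwarz inequality.

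The idea is that, among candidates of a fixed size, the distance to an input is a concave function of the size of their intersection. Its tangent at the optimal median gives a linear upper bound on the cost. This bound is minimized by taking the most frequent elements, under a certain weighting of the inputs. The weights are unknown, but $k$ samples estimate the frequencies well enough, and we can try all samples. The sampling error is proportional to the optimal cost, so small optima need no separate treatment.

We also give a short proof that there is no FPTAS unless P = NP (Theorem 4.1). In [3] there are two reductions, one for two-element sets with repetitions and one for distinct sets of larger size. Our reduction produces distinct two-element sets, and so covers both cases. Finally, Appendix A adapts the method to give a PTAS for maximizing the total similarity, a question left open in [3].

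**Related work.** The closest algorithmic precedent is the PTAS of Li, Ma, and Wang [7] for consensus patterns under the Hamming distance, which takes majority votes over all constant-size samples of the input. Approximating a mean by a few samples through its variance is Maurey's empirical method [10]; Inaba, Katoh, and Imai [5] used this estimate for clustering.

Fixing the size of the solution and sorting by weighted frequencies is how Dembczyński et al. [4] maximize the expected F-measure. That objective is exactly linear once the size is fixed. Zhang [14] uses the fact that Jaccard similarity is a convex function of the F-measure to show that an F-measure maximizer is within an additive $3-2\sqrt2$ of the best average Jaccard similarity.

For the Jaccard metric on sets, Carmel and Krauthgamer [2] obtain coresets for the median by uniform sampling, and Bury and Schwiegelshohn [1] give a PTAS for the center problem.

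## 2 Preliminaries

All vectors are non-negative and have $n$ coordinates. The input is a multi-set $\mathcal V=\{V_1,\dots,V_m\}$ of vectors. Sets correspond to binary vectors.

**Definition 2.1.** (Weighted Jaccard measures) *For vectors $X,Y$, let*
$$J(X,Y)=\frac{\sum_i\min(X(i),Y(i))}{\sum_i\max(X(i),Y(i))},\qquad D(X,Y)=1-J(X,Y),$$
*with the convention $J(0,0)=1$. Write $J(X,\mathcal V)=\sum_jJ(X,V_j)$ and $D(X,\mathcal V)=\sum_jD(X,V_j)$.*

**Definition 2.2.** (Jaccard median) *A vector $X$ is an $\alpha$-approximate median if $D(X,\mathcal V)\le\alpha D(M,\mathcal V)$ for every vector $M$. It is an optimal median if this holds with $\alpha=1$.*

Following Marczewski and Steinhaus [8], we identify a vector $X$ with the region under its graph,
$$\{(i,y): 1\le i\le n,\ 0<y\le X(i)\}.$$
This is a subset of $n$ disjoint half-lines. We write $|\cdot|$ for total length, and integrals and norms refer to this measure. Thus $|X|=\sum_iX(i)$ and, unless $X=Y=0$,
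$$J(X,Y)=\frac{|X\cap Y|}{|X\cup Y|},\qquad D(X,Y)=\frac{|X\triangle Y|}{|X\cup Y|}.$$

Let $U=\bigcup_jV_j$. Replacing $X$ by $X\cap U$ does not increase its distance to any input, so only medians inside $U$ need be considered.

Cut the $i$th half-line at the values $V_1(i),\dots,V_m(i)$, and call the resulting bounded intervals $(a,b]$ *cells*. There are at most $nm$ cells in all. They partition $U$, and every input is a union of cells. In a binary instance, the cells are simply the elements that occur in the input.

The next observation is due to Späth [11]. We include a proof.

**Lemma 2.1.** *If $X(i)$ lies in a cell $(a,b]$ of the $i$th half-line, then $X(i)$ can be changed to one of $a,b$ without increasing $D(X,\mathcal V)$.*

*Proof.* Let $y=X(i)$ vary over $[a,b]$. For a non-zero input $V$, the similarity $J(X,V)$ has the form $(A+y)/B$ if $V(i)\ge b$, and $A/(B+y)$ if $V(i)\le a$. Here $A,B\ge0$ are constants and the denominators are positive, so both functions are convex. For $V=0$ the similarity vanishes except possibly at the endpoint $y=0$, and is again convex. Hence $J(X,\mathcal V)$ is maximized at an endpoint. □

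Applying the lemma to each coordinate shows that an optimal median exists and can be taken to be a union of cells. In particular, a binary instance has a binary optimal median.

## 3 A PTAS for the weighted Jaccard median

The algorithm lets a few inputs vote on the cells, and then adds cells in order of popularity. Let $k=\lceil8/\epsilon^2\rceil$.

1. For each tuple $(j_1,\dots,j_k)\in\{1,\dots,m\}^k$, compute the frequency $q=\frac1k\sum_{\ell=1}^k\mathbf 1_{V_{j_\ell}}$, which is constant on each cell.
2. Sort the cells by non-increasing $q$, breaking ties by coordinate and then from bottom to top.
3. Evaluate $D(X,\mathcal V)$ for the union $X$ of each prefix of this order, including the empty prefix.
4. Return the best $X$ found over all tuples.

Since $q$ is non-increasing along each half-line, the cells of each coordinate appear from bottom to top. Every prefix is therefore a vector.

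For the analysis we also allow a prefix to end inside a cell. For $0\le t\le|U|$, let $X_t$ be the vector obtained by filling the cells in the sorted order, each from the bottom, until the total length is $t$. By Lemma 2.1, one of the prefixes examined in Step 3 is at least as good as $X_t$. So it suffices to find a good $X_t$.

We first bound the distance by a linear function (Lemma 3.1), and then show that some tuple nearly minimizes the resulting bound (Lemma 3.2).

**Lemma 3.1.** *Let $X,M,V$ be vectors with $|X|=|M|=t>0$, and let $w=(t+|V|)/|M\cup V|^2$. Then*
$$D(X,V)-D(M,V)\le w\,\bigl(|M\cap V|-|X\cap V|\bigr)\qquad\text{and}\qquad w\,|M\triangle V|\le2D(M,V).$$

*Proof.* Put $c=t+|V|$, $u=|M\cup V|$, and $v=|X\cup V|$. Then $|M\cap V|=c-u$ and $|X\cap V|=c-v$, so
$$D(X,V)-D(M,V)=\frac cu-\frac cv\le\frac c{u^2}(v-u),$$
by the convexity of $1/v$. This is the first claim. The second follows from $c\le2u$. □

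**Lemma 3.2.** *Let $M\subseteq U$ be a vector with $|M|=t>0$. For some tuple,*
$$D(X_t,\mathcal V)\le\bigl(1+\sqrt{8/k}\bigr)\,D(M,\mathcal V).$$

*Proof.* Let $w_j>0$ be the weight that Lemma 3.1 assigns to $V_j$, and set
$$W=\sum_jw_j,\qquad p=\sum_j\frac{w_j}W\,\mathbf 1_{V_j},\qquad\Delta=\sum_j\frac{w_j}W\,|M\triangle V_j|.$$
The second part of that lemma gives $W\Delta\le2D(M,\mathcal V)$.

Draw $j_1,\dots,j_k$ independently, each equal to $j$ with probability $w_j/W$, and write $X=X_t$. Then $\mathbf E\,q=p$. Because $|\mathbf 1_M-q|$ equals $1-q$ on $M$ and $q$ elsewhere, linearity gives
$$\mathbf E\,\|\mathbf 1_M-q\|_1=\|\mathbf 1_M-p\|_1=\Delta.$$
At each point, $q$ is an average of $k$ independent Bernoulli variables of mean $p$. Since $p(1-p)\le|\mathbf 1_M-p|$, we get
$$\mathbf E\,\|p-q\|_2^2=\frac1k\int p(1-p)\le\frac\Delta k.\tag{3.1}$$

Next, $X$ is a part of $U$ of length $t$ on which $q$ is largest, so
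$$\int_Xq\ge\int_Mq.\tag{3.2}$$
Every $A$ of length $t$ satisfies $\|\mathbf 1_A-q\|_1=t+\int q-2\int_Aq$. Thus (3.2) says that $\|\mathbf 1_X-q\|_1\le\|\mathbf 1_M-q\|_1$, and the triangle inequality gives
$$\mathbf E\,\|\mathbf 1_M-\mathbf 1_X\|_2^2=\mathbf E\,\|\mathbf 1_M-\mathbf 1_X\|_1\le2\,\mathbf E\,\|\mathbf 1_M-q\|_1=2\Delta.\tag{3.3}$$

Summing the first part of Lemma 3.1 over the inputs, and then using (3.2), we have
$$D(X,\mathcal V)-D(M,\mathcal V)\le W\int(\mathbf 1_M-\mathbf 1_X)\,p\le W\int(\mathbf 1_M-\mathbf 1_X)(p-q).$$
By Cauchy–Schwarz, (3.1), and (3.3), the expectation of the right side is at most
$$W\sqrt{2\Delta}\,\sqrt{\Delta/k}=\sqrt{2/k}\;W\Delta\le\sqrt{8/k}\;D(M,\mathcal V).$$
Some tuple does at least as well as the expectation. □

**Theorem 3.1.** *Let $\epsilon>0$ and $k=\lceil8/\epsilon^2\rceil$. For any $m$ non-negative vectors in $n$ dimensions, the algorithm returns a $(1+\epsilon)$-approximate median using $O(knm^{k+2})$ arithmetic operations and comparisons. If the input is binary, so is the output.*

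*Proof.* Let $M\subseteq U$ be an optimal median. If $M=0$, it is examined as the empty prefix. Otherwise, Lemma 3.2 gives a tuple for which $X_{|M|}$ is $(1+\epsilon)$-approximate, and by Lemma 2.1 some examined prefix is no worse. The output is a union of cells, so it is binary on binary input.

Forming the cells takes $O(nm\log m)$ operations. For each of the $m^k$ tuples, computing $q$ and bucket-sorting the cells takes $O(knm)$ operations. We maintain $|X\cap V_j|$ and $|X\cup V_j|$ for all $j$ as cells are added, so each of the at most $nm+1$ prefixes is evaluated in $O(m)$ operations. □

On rational input all the numbers involved have polynomial bit length, so this is a PTAS in the Turing model as well.

The output can also be made *canonical* in the sense of [3], meaning that each coordinate agrees with some input. The only possible violation is $X(i)=0<\min_jV_j(i)$. Raising $X(i)$ to this minimum enlarges every intersection and changes no union.

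## 4 Hardness of the Jaccard median

We construct an instance whose optimal value determines the clique number of a graph, in the spirit of Motzkin and Straus [9]. We use two classical facts. Deciding whether the clique number $\omega(G)$ is at least a given $r$ is NP-hard [6]. By Turán's theorem [12], a graph on $t$ nodes with no clique of more than $\omega$ nodes has at most $(1-1/\omega)t^2/2$ edges.

Let $G$ be a simple graph on $N\ge1$ nodes. Add a node $h$ adjacent to all of them. Then attach new leaves until every node of $G$ has degree $N$ and $h$ has degree $2N+1$. The resulting simple graph has clique number $\omega=\omega(G)+1$ and has $m\le(N+1)^2$ edges. Let $\mathcal S$ be the family of its edges, viewed as two-element sets.

**Lemma 4.1.** *The maximum of $J(X,\mathcal S)$ over all vectors $X$ is $N+\frac{\omega}{\omega+1}$, and it is attained by a set.*

*Proof.* By Section 2 it suffices to consider sets of nodes, and the empty set has similarity zero. Let $X$ have $t\ge1$ nodes, with degree sum $d$, and let it span $e$ edges. An edge inside $X$ contributes $2/t$, and an edge leaving $X$ contributes $1/(t+1)$. Since $d\le N(t+1)+1$,
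$$J(X,\mathcal S)=\frac{2e}t+\frac{d-2e}{t+1}=\frac{d+2e/t}{t+1}\le N+\frac{1+2e/t}{t+1}.$$

If $t\le\omega$, then $2e/t\le t-1$ bounds the last fraction by $\frac t{t+1}\le\frac\omega{\omega+1}$. Equality holds throughout when $X$ consists of $h$ and a maximum clique of $G$.

If $t>\omega$, Turán's theorem gives $2e/t\le t-t/\omega$. The last fraction is then at most $1-\frac t{\omega(t+1)}\le1-\frac1{\omega+1}$. □

**Theorem 4.1.** *The Jaccard median problem is NP-hard, and has no FPTAS unless P = NP, even when the inputs are distinct two-element sets. This holds whether the median must be a set or may be any non-negative vector.*

*Proof.* By Lemma 4.1, the optimal total distance is $m-N-1+1/(\omega(G)+2)$. Let $1\le r\le N$, and put $\theta=m-N-1+1/(r+1)$. If $\omega(G)<r$, the optimum is at least $\theta$. If $\omega(G)\ge r$, it is less than $\theta-(N+2)^{-2}$.

For $\epsilon=(N+2)^{-4}$, the cost of a $(1+\epsilon)$-approximate median exceeds the optimum by at most $\epsilon m<(N+2)^{-2}$. This cost is therefore below $\theta$ exactly when $\omega(G)\ge r$. □

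## 5 Conclusions

Every weighted Jaccard instance has a $(1+\epsilon)$-approximate median that is a prefix of the frequency order of $O(1/\epsilon^2)$ inputs. The PTAS of [3] follows from this fact by enumeration. We have not determined whether a sample of size $o(1/\epsilon^2)$ would suffice.

## Appendix

## A A PTAS for the similarity version

Nothing above depends on this appendix. To approximate the total similarity, we split each weight of Lemma 3.1 into a known part and a remainder, and sample only the remainder. Up to a constant factor, the known part is the F-measure weight of [4].

**Theorem A.1.** *For every fixed $0<\epsilon<1$ and any non-negative rational input vectors, a vector $X$ with $J(X,\mathcal V)\ge(1-\epsilon)\max_MJ(M,\mathcal V)$ can be found in deterministic polynomial time.*

*Proof.* Let $M^*\subseteq U$ be optimal. We try the zero vector separately, so assume $M^*\ne0$.

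We first guess the size. Since $J(M^*,\mathcal V)\ge J(V_1,\mathcal V)\ge1$, some input $V$ has $J(M^*,V)\ge1/m$, and hence $|V|/m\le|M^*|\le m|V|$. Let $L=\lceil2/\epsilon\rceil$, and try every $t=\ell|V|/(Lm)$ with $V$ a non-zero input and $\ell\in\{1,\dots,Lm^2\}$. One of these values satisfies $(1-\epsilon/2)|M^*|\le t\le|M^*|$. For this $t$, the scaled vector $M=(t/|M^*|)M^*$ has
$$\sigma:=J(M,\mathcal V)\ge(1-\epsilon/2)\,J(M^*,\mathcal V)>0.$$

Put $c_j=t+|V_j|$. The weights of Lemma 3.1 are $w_j=(1+J(M,V_j))^2/c_j$. So the remainders $r_j=w_j-1/c_j$ satisfy $0\le r_jc_j\le3J(M,V_j)$. Their sum $R$ is positive, and
$$Rt\le3\sigma,\qquad\sum_jr_j|V_j|\le3\sigma.\tag{A.1}$$

Draw $k=\lceil72/\epsilon^2\rceil$ indices independently with probabilities $r_j/R$. Let $q$ be their frequency function and $p=\mathbf E\,q$. With $g=\sum_j\mathbf 1_{V_j}/c_j$, we have $\sum_jw_j\mathbf 1_{V_j}=g+Rp$. Define $X=X_t$ as in Section 3, but sort the cells by $g+Rq$. Then $\int_X(g+Rq)\ge\int_M(g+Rq)$, so Lemma 3.1 gives
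$$\sigma-J(X,\mathcal V)\le\int(\mathbf 1_M-\mathbf 1_X)(g+Rp)\le R\int(\mathbf 1_M-\mathbf 1_X)(p-q)\le R\sqrt{2t}\,\|p-q\|_2.$$
Moreover,
$$\mathbf E\,\|p-q\|_2^2\le\frac1k\int p=\frac1{Rk}\sum_jr_j|V_j|.$$
By (A.1), the expected loss is at most $\sqrt{18/k}\,\sigma\le\epsilon\sigma/2$. Some tuple therefore has $J(X,\mathcal V)\ge(1-\epsilon)J(M^*,\mathcal V)$, and by Lemma 2.1 some prefix of its order is no worse.

It remains to deal with the unknown $R$. For a given $t$ and tuple, the values of $g+\rho q$ on the cells are at most $nm$ known affine functions of $\rho\ge0$. Their crossing points determine $O(n^2m^2)$ possible sorted orders. The algorithm examines every prefix of each of these orders, for every $t$ and every tuple, and returns the best. □
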